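# The Optimal Convergence Rate of Gradient Descent on the Edge of Stability in Overparametrised Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

With a stable step size, gradient descent (GD) needs order $\kappa$ iterations to halve the error of a least squares problem with condition number $\kappa$. On the edge of stability, the product of step size and sharpness exceeds $2$ by a small amount $\alpha$. We determine, up to absolute constants, how much speed this excess can buy. Over a general class of data-independent overparametrisations, the best exponential rate of constant step size GD is $\Theta(1/\kappa+\sqrt{\alpha/\kappa})$. This limit applies whether the oscillations are periodic or chaotic. It is attained by an explicit overparametrisation, applicable to linear and nonlinear models, in which the direction of a period-two oscillation acts as a momentum buffer. For this objective: (a) subcritical and critical step sizes give no acceleration; (b) any fixed, slightly supercritical step size gives the optimal $O(\sqrt\kappa)$ complexity; and (c) with no knowledge of $\kappa$, a nearly uniform average of the iterates has loss $O(1/t^2)$ for linear models. The same law holds for all smooth, strongly convex objectives.

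## 1 Introduction

Consider gradient descent with a constant step size,
$$\theta_{t+1}=\theta_t-\eta\nabla\ell(\theta_t),$$
and let $\lambda$ be the sharpness, the largest eigenvalue of $\nabla^2\ell$. Classical theory assumes $\eta\lambda<2$. On a least squares problem with condition number $\kappa$, it gives an error of order $e^{-ct/\kappa}$. Momentum improves this to $e^{-ct/\sqrt\kappa}$ [17, 23], which is optimal among first-order methods in high dimension [20].

Neural networks are commonly trained with $\eta\lambda$ slightly above $2$, on the *edge of stability* [3]. MacDonald et al. [1] obtained convergence rates there for overparametrised least squares. They distinguish *subcritical*, *critical* and *supercritical* regimes, according to the sign of $\eta\lambda-2$ at the flattest minimum. In the last of these, GD converges to an orbit of period two, and the oscillation drives an implicit descent on the sharpness.

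These rates explain why GD survives the instability, but do not show that it gains any speed from it. In the extension [2] to many data points, the ill-conditioned directions contract to leading order at their classical rate. One might expect this, since increasing $\eta\lambda$ from $2$ to $2+\alpha$ lengthens each step only by a factor $1+\alpha/2$.

We prove that the possible gain is much larger. Allow any overparametrisation of a linear least squares problem that is chosen without seeing the data and leaves an already correct solution in place. If its instability is at most $\alpha\le1$, then the best exponent $\rho$ for which GD has error $O(e^{-\rho t})$ is
$$\rho_*(\alpha,\kappa)\asymp\frac1\kappa+\sqrt{\frac\alpha\kappa}.\tag{1}$$

> Without instability, overparametrisation cannot accelerate GD in the worst case. An arbitrarily small fixed instability can accelerate it to the optimal rate, because the direction of the oscillation stores momentum.

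**Paper contributions.**

1. We prove a speed limit for GD in terms of its cumulative instability (Theorem 5.1). It covers arbitrary reparametrisations, auxiliary parameters and auxiliary losses satisfying Assumption 3.1.
2. We construct an overparametrised least squares objective and give an exact normal form for GD on it (Theorem 4.1).
3. We prove that its supercritical regime attains the limit (Theorems 5.3–5.5). For linear models, the size of the basin is independent of $\kappa$ and of the dimensions.
4. We extend (1) to smooth, strongly convex objectives (Theorem 5.6), and show that a few eigenvalues on the edge cannot accelerate many slow directions (Proposition 5.7).

## 2 Related work

**GD on the edge of stability.** The reduction of sharpness by oscillation was identified in [4] and developed into convergence theorems in [1]. The sequel [2] treats arbitrary codimension with a simple top eigenvalue, and repairs a step in the normal form of [1]. That normal form suggested our construction, but our proofs do not rely on it. The continuous-time models [5, 6] treat the direction of oscillation as a dynamical variable, as we do. Hofmann [7] shows that the best learning rate for a linear network can lie beyond the first stability threshold.

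**Acceleration by large steps.** Large constant steps accelerate separable logistic regression, with or without regularisation [8, 9]. Those results use the decay of the logistic curvature, and step sizes that grow with the horizon or with $\kappa$.

On quadratics, Chebyshev schedules [10] and random arcsine schedules attain the $\sqrt\kappa$ rate, and the latter extend to separable convex functions [11]. On general strongly convex functions, the silver schedule gives complexity about $\kappa^{0.786}$ [12]. These schedules contain steps far beyond the threshold. A schedule obeying $\eta_t\lambda\le2+\alpha$ gains at most a constant factor on the original problem.

**Acceleration by overparametrisation.** Arora, Cohen and Hazan [13] proposed that overparametrisation acts as an implicit accelerator, and [14] quantifies an effect of this kind for gradient flow. Training a suitably designed network can also emulate other algorithms [15]. Our question is how much instability acceleration requires. We know of no earlier bound of the form (1) in either direction. The trade-off in [25] concerns a different notion of stability, namely sensitivity to the training sample.

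**Ideas used in the proofs.** Our linearised dynamics are a damped Arrow–Hurwicz iteration [16]. The benefit of a multiplier close to $-1$ is familiar from successive over-relaxation [24]. We use cross terms in Lyapunov functions as in hypocoercivity [21], the connection between averaging and acceleration [18], and linear coupling [19]. Lower bounds through polynomial approximation are classical [20]. Ours replaces the degree of the polynomial by a growth estimate in the complex plane, which is where stability enters.

## 3 Theoretical setting

### 3.1 Notation

We use $\|\cdot\|$ for Euclidean and operator norms. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Constants implicit in $O(\cdot)$ and $\asymp$ are also absolute. For a quantity $x$ evolving under GD, $x^+$ is its next value and $\Delta x:=x^+-x$.

### 3.2 Problem setting

Given a model $g:\mathbb R^p\to\mathbb R^m$ and a target $y$, we wish to minimise
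$$F(w):=\tfrac12\|r\|^2,\qquad r:=g(w)-y.$$
For $m\le p$, let $\mathcal X_\kappa$ be the set of $m\times p$ matrices whose $m$ singular values lie in $[\kappa^{-1/2},1]$. For a linear model $g(w)=Xw$, let $d(w)$ be the distance from $w$ to the solution set $\{Xw=y\}$.

An *overparametrisation* consists of $C^2$ maps $\phi:\mathbb R^N\to\mathbb R^p$ and $\Phi:\mathbb R^m\times\mathbb R^N\to\mathbb R$, an initial point $\theta_0$, and a step size $\eta$. These may depend on $\kappa$ and the dimensions, but not on $g$ or $y$. We run GD on
$$\ell(\theta):=\Phi\big(g(\phi(\theta))-y,\ \theta\big)$$
and read off the weights $w_t:=\phi(\theta_t)$.

Let $\bar\theta_t$ be the GD iterates for $\Phi(0,\cdot)$, starting at $\theta_0$. We call them the *idle trajectory*.

**Assumption 3.1 (Consistency).** There is $B\ge1$ such that, for all $t$:

1. $\phi(\bar\theta_t)=w_0$;
2. $r=0$ is a local minimiser of $\Phi(\cdot,\bar\theta_t)$;
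3. $\|D\phi(\bar\theta_t)\|\le B$ and $\eta\|\nabla^2\Phi(0,\bar\theta_t)\|\le B$.

By the first two conditions, if $w_0$ already fits the data, then GD follows the idle trajectory and the weights do not move. The other parameters may move in any way. The third condition is automatic for bounded idle trajectories.

Every smooth reparametrisation with $\Phi=\frac12\|r\|^2$ satisfies the assumption, from any initial point. Examples include deep linear networks and diagonal networks. We impose Assumption 3.1 throughout.

For linear models, define the *instability* at time $t$ by
$$\alpha_t:=\sup_{\|X\|\le1}\Big(\big\|I-\eta\nabla^2\ell(\bar\theta_t)\big\|-1\Big)_+,\qquad\text{where }y=Xw_0.$$
When the Hessians are positive semidefinite, $\alpha_t$ is the largest value of $(\eta\lambda-2)_+$.

**An accelerating overparametrisation.** Append parameters $a\in\mathbb R^m$ and $s\in\mathbb R$. Fix $\delta\in[0,1)$, put $\nu:=1-\delta$, and define
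$$u:=\big(s,\ \sqrt\nu\,(a+sr)\big),\qquad
\ell(w,a,s):=\frac12\|r\|^2+\frac12\left\|\frac{2u}{\sqrt{1+\|u\|^2}}\right\|^2.\tag{2}$$
This is again a least squares objective. Its gradient costs one evaluation of $g$ and one vector–Jacobian product.

The zeros of $\ell$ are the points $(w,0,0)$ with $g(w)=y$. There,
$$\nabla^2\ell=\operatorname{diag}\big(Dg^TDg,\ 4\nu I,\ 4\big).$$
Thus (2) does not improve the conditioning. When $\|Dg\|\le1$, the sharpness is $4$ and the critical step size is $\eta=1/2$. The line through a zero in the $s$ direction is invariant under GD, as in the orthogonal stability assumption of [1].

## 4 A normal form for gradient descent about the period-two orbit

We describe the oscillation by its signed amplitude $s$ and its direction $\mu:=a/s$.

**Theorem 4.1 (Normal form).** Define
$$k:=\frac{4\eta}{\big(1+s^2+\nu s^2\|\mu+r\|^2\big)^2},\qquad h:=\frac{\nu k}{k-1},\qquad \beta:=\frac{\nu k-1}{k-1},$$
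$$b:=\nu ks^2,\qquad \psi:=1+h\langle\mu+r,r\rangle.$$
Wherever $s\ne0$, $k\ne1$ and $\psi\ne0$, GD on (2) is exactly
$$s^+=-(k-1)\psi s,\qquad \mu^+=\frac{\beta\mu+hr}{\psi},\qquad w^+=w-Dg(w)^T\big((\eta+b)r+b\mu\big).\tag{3}$$

*Proof.* Differentiating (2) gives
$$s^+=s-k\big(s+\nu\langle a+sr,r\rangle\big),\qquad a^+=a-\nu k(a+sr),$$
$$w^+=w-Dg(w)^T\big(\eta r+\nu ks(a+sr)\big).$$
Substitute $a=s\mu$ and divide $a^+$ by $s^+$. ∎

Suppose that $4\eta=2+\alpha$ with $0<\alpha\le1$. On the invariant line, $s$ has the period-two orbit $\pm s_*$, where
$$S:=s_*^2=\sqrt{1+\alpha/2}-1\in[\alpha/5,\alpha/4].$$
The following observations motivate the convergence theorems.

1. On the orbit, $k=2$ for every supercritical step size. Hence $\beta=1-2\delta$ without any tuning of $\eta$.
2. To first order, $\mu^+=(1-2\delta)\mu+2\nu r$. The direction of oscillation accumulates residuals over about $1/\delta$ steps, and feeds them back to $w$ with weight $b\asymp\alpha$.
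3. At $(w,0,0)$, the sharpness is $4+(8\nu/\delta)F(w)$ to leading order. The implicit descent on sharpness described in [1] is therefore a descent on $F$ with step size of order $\alpha/\delta$. The lag in $\mu$ keeps this long step stable.

The slowest direction should thus contract at rate $\min\{\delta,\alpha/(\delta\kappa)\}$. The next proposition records the instability of (2).

**Proposition 4.2.** Let $g$ be linear with $\|X\|\le1$, and let $a_0=0$. In both cases below, Assumption 3.1 holds with an absolute constant $B$, and the Hessians along the idle trajectory are positive semidefinite.

(a) If $\eta\le1/2$ and $|s_0|\le1/4$, then $\sum_{t<T}\alpha_t\le C\log(2T)$.

(b) If $4\eta=2+\alpha$ with $0<\alpha\le1/10$, and $|s_0|=s_*$, then $\alpha_t\le2\alpha$.

*Proof.* The idle trajectory has $a=0$ and $s^+=(1-k)s$. In both cases $0<k\le2$ and $|s|\le1/4$, and Assumption 3.1 follows from (2). The quadratic form of $\eta\nabla^2\ell$ is
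$$\eta\|X\dot w\|^2+\nu k\|\dot a+sX\dot w\|^2+k\frac{1-3s^2}{1+s^2}\dot s^2\ \ge\ 0.$$
Since
$$\|\dot a+sX\dot w\|^2\le(1+4s^2)\|\dot a\|^2+(s^2+\tfrac14)\|\dot w\|^2,$$
we obtain $\alpha_t\le(k_t(1+4s_t^2)-2)_+\le8s_t^2$. This proves (b).

In case (a), $\alpha_t>0$ forces $k_t>1$, and then $|s_{t+1}|\le|s_t|(1-3s_t^2)$. Each such step increases $s^{-2}$ by at least $6$, and no step decreases it. Summing the resulting harmonic series proves (a). ∎

## 5 Convergence theorems

### 5.1 A speed limit, and the subcritical and critical regimes

An *output at time $T$* is a convex combination $\hat w$ of $w_0,\dots,w_T$, whose weights are continuous functions of $\theta_0,\dots,\theta_T$. The last iterate is one example. The following theorem is proved in Appendix A.

**Theorem 5.1 (Speed limit).** Take any overparametrisation of the linear model and any output $\hat w$ at time $T\ge1$. Suppose that
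$$A:=\frac1T\Big(\sum_{t<T}\alpha_t+\log(2B^3T)\Big)\le4.$$

(a) Let $\kappa\ge64$ and $0<\varepsilon<1$. If $d(\hat w)\le\varepsilon\,d(w_0)$ for every $X\in\mathcal X_\kappa$ and all $y$ sufficiently close to $Xw_0$, then
$$\log\frac1\varepsilon\le CT\left(\frac1\kappa+\sqrt{\frac A\kappa}\right).$$

(b) If $F(\hat w)\le E\,d(w_0)^2$ for every $\|X\|\le1$ and all $y$ in the range of $X$ sufficiently close to $Xw_0$, then
$$E\ge c\min\left\{\frac1T,\frac1{AT^2}\right\}.$$

The proof applies unchanged to prescribed step size schedules. Whenever the average instability tends to zero, the worst-case asymptotic rate is $O(1/\kappa)$.

**Corollary 5.2.** Let $\kappa\ge64$, and run GD on (2) with $\eta\le1/2$, $a_0=0$ and $|s_0|\le1/4$. Halving $d$ for all problems in Theorem 5.1(a) requires at least $c\kappa/\log\kappa$ iterations.

*Proof.* Proposition 4.2(a) gives $A\le C\log(2T)/T$. An output at one time is also an output at any later time, so we may assume that $T$ exceeds an absolute constant and $A\le4$. Apply Theorem 5.1(a) with $\varepsilon=1/2$. ∎

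### 5.2 Supercritical regime

We now allow $g$ to be nonlinear. Suppose that $X:=Dg(w_0)\in\mathcal X_\kappa$, let $K:=XX^T$, and put
$$D_t^2:=\|K^{-1/2}r_t\|^2+\|a_t\|^2+(|s_t|-s_*)^2.$$
For a linear model, $D_t$ is the distance to the family of period-two orbits. The next two theorems are proved in Appendix B.

**Theorem 5.3 (Accelerated convergence).** There are absolute constants $\alpha_0,c,C>0$ with the following property. Let $0<\delta\le\alpha\le\alpha_0$, and set
$$\eta=\frac{2+\alpha}4,\qquad \rho:=\min\left\{\delta,\frac{\alpha}{\delta\kappa}\right\}.$$
Suppose that $Dg$ is $L$-Lipschitz on the ball of radius $CD_0/\rho$ about $w_0$, and that
$$D_0\le c\sqrt\alpha,\qquad LD_0\le c\rho^2/\sqrt\kappa.\tag{4}$$
Then GD on (2) satisfies
$$D_t\le Ce^{-c\rho t}D_0\qquad\text{for all }t.$$
The iterates converge to a period-two orbit $(w_\infty,0,\pm s_*)$ with $g(w_\infty)=y$.

For $\alpha\ge1/\kappa$, the choice $\delta=\sqrt{\alpha/\kappa}$ gives $\rho=\sqrt{\alpha/\kappa}$.

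Alternatively, fix a single objective by taking $\delta=\kappa^{-1/2}$. By Corollary 5.2, halving the error needs order $\kappa/\log\kappa$ iterations at every step size up to the critical one. At every step size with $\kappa^{-1/2}\le\alpha\le\alpha_0$, it takes $O(\sqrt\kappa/\alpha)$ iterations.

Two remarks concern the hypotheses.

- With $a_0=0$ and $s_0=s_*$, the first condition in (4) is a choice of units. Replacing $g(w),y,w_0$ by $\tau g(w/\tau),\tau y,\tau w_0$ multiplies $D_0$ by $\tau$ and preserves both $X$ and $LD_0$.
- The second condition is vacuous for linear models. For nonlinear models it is a lazy training condition in the sense of [22].

The parameter $\delta$ can be removed altogether if the iterates are averaged.

**Theorem 5.4 (Acceleration without a condition number).** Let $g(w)=Xw$ with $\|X\|\le1$, and let $y$ be in the range of $X$. Take $\delta=0$, $0<\alpha\le\alpha_0$, $\eta=(2+\alpha)/4$, $a_0=0$ and $s_0=s_*$. In the notation of Theorem 4.1, put
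$$\omega_t:=\prod_{j<t}\psi_j,\qquad \hat w_T:=\frac{\sum_{t<T}h_t\omega_tw_t}{\sum_{t<T}h_t\omega_t}.$$
If $d(w_0)\le c\sqrt\alpha$, then every weight $h_t\omega_t$ lies in $[1.9,2.1]$, and
$$F(\hat w_T)\le\frac{C\,d(w_0)^2}{\alpha T^2}\qquad\text{for all }T\ge1.$$

By Theorem 5.1(b), the dependence on both $\alpha$ and $T$ is optimal once $\alpha T\ge\log(2B^3T)$.

### 5.3 The optimal rate

Say that an overparametrisation *has rate $\rho$* if there is a finite $C'$ such that $d(w_t)\le C'e^{-\rho t}d(w_0)$ for all $t$, all $X\in\mathcal X_\kappa$, and all $y$ sufficiently close to $Xw_0$. Let $\rho_*(\alpha,\kappa)$ be the supremum of the rates of overparametrisations with $\sup_t\alpha_t\le\alpha$.

**Theorem 5.5.** For all $1\le m\le p$, $\kappa\ge64$ and $0\le\alpha\le1$,
$$c\left(\frac1\kappa+\sqrt{\frac\alpha\kappa}\right)\le\rho_*(\alpha,\kappa)\le C\left(\frac1\kappa+\sqrt{\frac\alpha\kappa}\right).$$

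*Proof.* For the upper bound, apply Theorem 5.1(a) with $\varepsilon=C'e^{-\rho T}$ and let $T\to\infty$.

For the lower bound, let $\alpha':=\min\{\alpha/2,\alpha_0,1/10\}$, so that $\alpha'\asymp\alpha$. If $\alpha'<1/\kappa$, ordinary GD with $\eta=1$ suffices: it has zero instability and rate $1/\kappa$. Otherwise use (2) with $4\eta=2+\alpha'$, $\delta=\sqrt{\alpha'/\kappa}$, $a_0=0$ and $s_0=s_*$. Proposition 4.2(b) bounds its instability by $\alpha$, and Theorem 5.3 gives rate $c\sqrt{\alpha'/\kappa}$. ∎

### 5.4 Smooth, strongly convex objectives

Least squares problems with $m=p$ are strongly convex, so the speed limit applies to that larger class too. A second construction attains it there, from every initial weight vector. The proof is in Appendix C.

**Theorem 5.6.** Let $0<\alpha\le1/2$ and $\alpha\kappa\ge8$. Put $Q:=\sqrt{\alpha\kappa/2}$, and let $\chi$ be a smooth function equal to $\sqrt{1-1/Q}\,\operatorname{sign}(s)$ for $|s|\ge1$. Let $F$ be any $C^2$ function with $\kappa^{-1}I\preceq\nabla^2F\preceq I$, and let $w_*$ be its minimiser. Run GD with $\eta=1$ on
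$$\ell(w,a,s)=F(w)+s^2+\|a\|^2-\frac\alpha4\|a-\chi(s)w\|^2,$$
starting from any $w_0$, any $|s_0|>1$, and $a_0=\chi(s_0)w_0$. Then for all $t$,
$$\|I-\nabla^2\ell(\theta_t)\|\le1+\alpha,\qquad
\|w_t-w_*\|^2\le3\kappa\,e^{-t\sqrt{\alpha/(32\kappa)}}\,\|w_0-w_*\|^2.$$

### 5.5 The number of eigenvalues on the edge

The objective (2) has $m+1$ eigenvalues near $2/\eta$, whereas [1, 2] have one. The following proposition, proved in Appendix D, shows why this matters. It applies to any loss and any GD trajectory satisfying its hypotheses.

**Proposition 5.7.** Let $0<\gamma\le1$ and $H_t:=\eta\nabla^2\ell(\theta_t)$. Suppose that, for $t<T$, we have $0\preceq H_t\preceq3I$ and at most $j$ eigenvalues of $H_t$ exceed $2-\gamma$. Let $V_0$ have $n$ orthonormal columns with $V_0^TH_tV_0\preceq\kappa^{-1}I$ for $t<T$, and propagate them by $V_{t+1}=(I-H_t)V_t$.

If $\|V_t\|\le R$ for $t<T$, $\|V_T\|\le1/2$ and $n\ge jR^2\kappa$, then $T\ge\gamma\kappa/8$.

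## 6 Limitations, discussion and conclusion

**Designed objectives.** The objectives attaining (1) are constructed for that purpose. The one in Theorem 5.6 is moreover unbounded below, and uses negative curvature as well as oscillation. Our results determine what the edge of stability can achieve; they do not show that standard architectures achieve it. Proposition 5.7 suggests looking for the effect in networks with many eigenvalues near the threshold.

**Convergence of the weights.** As in the supercritical regime of [1], the full parameter vector converges to a cycle. The original loss $F(w_t)$ tends to zero, while the auxiliary term in (2) tends to a constant of order $\alpha$.

**Scope of the speed limit.** Theorem 5.1 is a worst-case statement under Assumption 3.1. It does not exclude faster convergence on special data, or schemes that move away from a correct solution in order to learn a preconditioner.

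**Large labels and noise.** We have not analysed (2) outside the basin (4), or with stochastic gradients. The sharp constants in (1) also remain open.

## A The speed limit

We scale the data matrix by a number $\sigma$ and let $\sigma$ become complex. The first lemma shows that a GD Jacobian which is stable for real $\sigma$ expands only to second order in $\operatorname{Im}\sigma$.

**Lemma A.1.** Let $J(\sigma)=J_0+\sigma J_1-\sigma^2J_2$ have real symmetric coefficients, with $J_2\succeq0$. If $\|J(\sigma)\|\le1+\alpha$ for $\sigma\in[-1,1]$, then
$$\|J(x+i\tau)\|\le(1+\alpha)(1+18\tau^2)\qquad\text{for }x\in[-\tfrac12,\tfrac12],\ \tau\in\mathbb R.$$

*Proof.* After dividing by $1+\alpha$, we may assume $\alpha=0$. Put $U:=J(x)$ and $V:=J'(x)$. Since
$$-I\preceq J(x\pm\tfrac12)=U\pm\tfrac12V-\tfrac14J_2,$$
we have $\pm V\preceq2(I+U)$. Consequently $\|V\|\le4$, and for complex vectors $v,v'$,
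$$|\langle v',Vv\rangle|\le2\,\|(I+U)^{1/2}v'\|\,\|(I+U)^{1/2}v\|.$$

Let $\|v\|=1$ and $\Gamma:=1-\|Uv\|^2$. Then
$$\|(I+U)^{1/2}(I-U)v\|^2=\langle v,(I-U)(I-U^2)v\rangle\le2\Gamma.$$
As $\langle v,Vv\rangle$ is real, it follows that
$$|\operatorname{Im}\langle Uv,Vv\rangle|\le|\langle(I-U)v,Vv\rangle|\le4\sqrt\Gamma.$$
Therefore
$$\|(U+i\tau V)v\|^2\le1-\Gamma+8|\tau|\sqrt\Gamma+16\tau^2\le1+32\tau^2.$$
Finally, $J(x+i\tau)=U+i\tau V+\tau^2J_2$, and $J_2=J(0)-\frac12(J(1)+J(-1))$ has norm at most $2$. ∎

The second lemma is an instance of the classical two-constants principle.

**Lemma A.2.** Let $R\ge4\sigma_0>0$ and $0<\varepsilon<1$. Let $P$ be a polynomial with $P(0)=1$ and $|P|\le e^M$ on the disc $|z|\le R$. If $|P(\sigma)|\le\varepsilon$ for real $\sigma_0\le|\sigma|\le R$, then $\log(1/\varepsilon)\le4M\sigma_0/R$.

*Proof.* Remove the two real segments $\sigma_0\le|\sigma|\le R$ from the disc. On the remaining domain, the function
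$$H(z):=\operatorname{Re}\left(\frac{z^2}{R^2}+\frac2R\sqrt{\sigma_0^2-z^2}\right)$$
is harmonic, where we take the principal square root. It is continuous up to the boundary and nonnegative on the segments. Moreover,
$$2\Big(\operatorname{Re}\sqrt{\sigma_0^2-z^2}\Big)^2=|\sigma_0^2-z^2|+\sigma_0^2-\operatorname{Re}z^2\ge2(\operatorname{Im}z)^2.$$
Thus $H(Re^{i\varphi})\ge1-2\sin^2\varphi+2|\sin\varphi|\ge1$.

The maximum principle for the subharmonic function $\log|P|$ now gives
$$\log|P|\le\log\varepsilon+(M-\log\varepsilon)H.$$
Evaluate at zero, where $H(0)=2\sigma_0/R\le1/2$. ∎

*Proof of Theorem 5.1.* Fix an $m\times p$ matrix $X_0$ with orthonormal rows, and a unit vector $v$ in its row space. For $\sigma\in[-1,1]$, consider
$$X=\sigma X_0,\qquad y=X(w_0+\xi v).$$
At $\xi=0$, GD follows the idle trajectory. Let a dot denote the derivative in $\xi$ at zero. Put $Z_t:=X_0D\phi(\bar\theta_t)$, and evaluate derivatives of $\Phi$ at $(0,\bar\theta_t)$. Because $\nabla_r\Phi=0$ there, we have $\dot\theta_0=0$ and
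$$\dot\theta_{t+1}=J_t(\sigma)\dot\theta_t+\eta\sigma\big(\sigma Z_t^T\Phi_{rr}+\Phi_{\theta r}\big)X_0v,\tag{5}$$
where
$$J_t(\sigma)=I-\eta\Big(\Phi_{\theta\theta}+\sigma\big(Z_t^T\Phi_{r\theta}+\Phi_{\theta r}Z_t\big)+\sigma^2Z_t^T\Phi_{rr}Z_t\Big).$$
Assumption 3.1 gives $\Phi_{rr}\succeq0$. By definition, $\|J_t(\sigma)\|\le1+\alpha_t$ on $[-1,1]$. Hence Lemma A.1 applies.

Let $p_t$ be the weights of the output on the idle trajectory. They do not depend on $\sigma$. Define
$$P(\sigma):=1-\sum_{t\le T}p_t\big\langle v,D\phi(\bar\theta_t)\dot\theta_t\big\rangle.$$
By (5), $P$ is a polynomial with $P(0)=1$. Since $w_t=w_0$ at $\xi=0$, continuity of the weights gives
$$\langle v,w_0+\xi v-\hat w\rangle=\xi P(\sigma)+o(\xi).$$
For $\sigma\ne0$, the left side has modulus at most $d(\hat w)$, while $d(w_0)=|\xi|$. The hypothesis of (a) therefore implies $|P(\sigma)|\le\varepsilon$ for $\sigma_0\le|\sigma|\le1$, where $\sigma_0:=\kappa^{-1/2}$.

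For complex $|\sigma|\le1/2$, the forcing term in (5) has norm at most $B^2$. Lemma A.1 gives
$$|P(\sigma)|\le1+B^3T\exp\Big(\sum_{t<T}\alpha_t+18T|\sigma|^2\Big)\le\exp\big(TA+18T|\sigma|^2\big).$$
Take $R:=\max\{4\sigma_0,\sqrt A/4\}\le1/2$. Since $A\le16R^2$, Lemma A.2 applies with $M=34TR^2$. It yields
$$\log(1/\varepsilon)\le136\,T\sigma_0R\le544\,T/\kappa+34\,T\sqrt{A/\kappa},$$
which proves (a).

For (b), we may assume $0<E\le1/512$. For $X=\sigma X_0$ we have $F=\sigma^2d^2/2$, so $d(\hat w)\le d(w_0)/2$ whenever $\sigma^2\ge8E$. The proof of (a) used only these matrices. Applying it with $\kappa=1/(8E)$ gives $\log2\le C(TE+T\sqrt{AE})$, and (b) follows. ∎

## B Convergence in the supercritical regime

We treat Theorems 5.3 and 5.4 together. Suppose that $s$ and $\mu$ evolve by (3), and that
$$r=Ye,\qquad e^+=e-Y^T\big((\eta+b)r+b\mu\big)+z,\tag{6}$$
where $Y$ is a fixed matrix with $\|Y\|\le1$. The perturbation $z$ will account for the nonlinearity of $g$. Define
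$$D^2:=\|e\|^2+\|a\|^2+(|s|-s_*)^2,\qquad \xi:=\log\frac{s^2(1+\|\mu\|^2)}S,\qquad v:=bY^T\mu.$$
Our Lyapunov function and its dissipation are
$$W:=\|e\|^2+S\operatorname{artanh}\|\mu\|^2+S\xi^2+4S\langle\mu,r\rangle,$$
$$G:=\|r\|^2+\|v\|^2+S^2\xi^2+\delta S\|\mu\|^2.$$
The inverse hyperbolic tangent cancels the nonlinear exchange of energy between $e$ and $\mu$. This cancellation is what makes the basin independent of $\kappa$.

**Lemma B.1.** Let $\epsilon>0$ be a sufficiently small absolute constant. Suppose that $0\le\delta\le\alpha\le\epsilon$, $D\le\epsilon\sqrt\alpha$ and $\|z\|\le D$. Then
$$W\asymp D^2\asymp\|e\|^2+S\|\mu\|^2+S\xi^2,\qquad D^+\le CD,$$
and
$$\Delta W\le-\tfrac12G+CD\|z\|.$$

*Proof.* The hypotheses give $\|\mu\|,|\xi|,\|r\|=O(\epsilon)$. We also have
$$\|a\|^2\asymp S\|\mu\|^2,\qquad \sqrt S\,\xi=(2+O(\epsilon))(|s|-s_*)+O(\epsilon\|a\|).$$
Since $|4S\langle\mu,r\rangle|\le C\sqrt S\,D^2$, the stated equivalences follow.

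Put $\zeta:=\|r\|+\delta\|\mu\|$. As $\delta\le5S$, we have $\zeta^2\le CG$. Now
$$\|u\|^2=Se^\xi(1+O(\epsilon\zeta)),\qquad k=2\left(\frac{1+S}{1+\|u\|^2}\right)^2.$$
Therefore
$$k-2=-(4+O(\epsilon))S\xi+O(\epsilon S\zeta).\tag{7}$$
In particular,
$$h=2+O(\epsilon),\qquad b=(2+O(\epsilon))S,\qquad 1-\beta=(2+O(\epsilon))\delta,\qquad \|\Delta\mu\|=O(\zeta).$$
We estimate the parts of $W$ in turn, first taking $z=0$.

*The amplitude.* By (3),
$$(s^+)^2(1+\|\mu^+\|^2)=(k-1)^2s^2\big(\psi^2+\|\beta\mu+hr\|^2\big),$$
and the last factor equals $(1+\|\mu\|^2)(1+O(\epsilon\zeta))$. Taking logarithms and using (7) gives
$$\xi^+=\big(1-(8+O(\epsilon))S\big)\xi+O(\epsilon\zeta).$$
Thus $|\xi^+|\le(1-S)|\xi|+C\epsilon\zeta$. Convexity of the square then yields
$$\Delta(S\xi^2)\le-S^2\xi^2+C\epsilon^2\zeta^2\le-S^2\xi^2+C\epsilon G.\tag{8}$$

*The direction.* Expanding the formula for $\mu^+$ gives
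$$\Delta\|\mu\|^2=2h(1-\|\mu\|^2)\langle\mu,r\rangle-(1-\beta^2)\|\mu\|^2+O(\zeta^2).$$
This increment is $O(\zeta)$. Taylor's theorem and $\operatorname{artanh}'x=(1-x^2)^{-1}$ therefore give
$$\Delta\big(S\operatorname{artanh}\|\mu\|^2\big)=\frac{2hS}{1+\|\mu\|^2}\langle\mu,r\rangle-4\delta S\|\mu\|^2+O(\epsilon G).$$
By (7),
$$\frac{hS}{1+\|\mu\|^2}=\frac{be^{-\xi}}{k-1}=b+O\big(S(|\xi|+\zeta)\big).$$
Since $|\langle\mu,r\rangle|\le C\epsilon\|r\|$, we conclude that
$$\Delta\big(S\operatorname{artanh}\|\mu\|^2\big)=2b\langle\mu,r\rangle-4\delta S\|\mu\|^2+O(\epsilon G).\tag{9}$$

*The weights and the cross term.* Write $\eta':=\eta+b\in[1/2,1]$, so that $\Delta e=-(\eta'Y^Tr+v)$. Then
$$\Delta\|e\|^2=-2\eta'\|r\|^2-2b\langle\mu,r\rangle+\|\eta'Y^Tr+v\|^2.$$
Using $4S/b=2+O(\epsilon)$ and $\|r^+\|\le2\|r\|+\|v\|$, we also have
$$\Delta\big(4S\langle\mu,r\rangle\big)=4S\langle Y^T\mu,\Delta e\rangle+4S\langle\Delta\mu,r^+\rangle=-2\langle v,\eta'Y^Tr+v\rangle+O(\epsilon G).$$
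Adding these identities and using $2\eta'-\eta'^2\ge3/4$ gives
$$\Delta\big(\|e\|^2+4S\langle\mu,r\rangle\big)\le-\tfrac34\|r\|^2-\|v\|^2-2b\langle\mu,r\rangle+C\epsilon G.\tag{10}$$

The terms $2b\langle\mu,r\rangle$ cancel in the sum of (8), (9) and (10). Hence $\Delta W\le-(3/4-C\epsilon)G\le-G/2$.

The same estimates show that $e$, $\sqrt S\mu$ and $\sqrt S\xi$ each change by $O(D)$, so $D^+\le CD$. Finally, a nonzero $z$ changes only $e^+$ and $r^+$, and alters $W^+$ by $O(D\|z\|)$. ∎

The next lemma removes the denominator from the update of $\mu$.

**Lemma B.2.** Let $\omega_t:=\prod_{j<t}\psi_j$ and $\Pi_t:=\omega_t\mu_t$. Then
$$\Pi^+=\beta\Pi+h\omega r.\tag{11}$$
If $0\le\delta\le\alpha\le\epsilon$, $D_j\le\epsilon\sqrt\alpha$ for $j\le t$, and $\sum_{j<t}G_j\le\epsilon S$, then $\omega_t=1+O(\epsilon)$.

*Proof.* Equation (11) is immediate from (3). Next,
$$(\omega^+)^2(1-\|\mu^+\|^2)=\omega^2\big(\psi^2-\|\beta\mu+hr\|^2\big)=\omega^2\Big(1-\|\mu\|^2+O\big(\|r\|^2+\delta\|\mu\|^2\big)\Big),$$
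because the terms $2h\langle\mu,r\rangle$ cancel. Each step thus changes $\log(\omega^2(1-\|\mu\|^2))$ by $O(G/S)$. Summing proves the claim, since every $\psi_j$ is positive. ∎

*Proof of Theorem 5.4.* Let $w_*$ be the solution nearest to $w_0$. Then (6) holds with $e=w-w_*$, $Y=X$ and $z=0$, and $D_0=d(w_0)$.

Choose $c$ sufficiently small relative to $\epsilon$. Induction using Lemma B.1 shows that $W_t$ is nonincreasing and that $D_t\le CD_0\le\epsilon\sqrt\alpha$ for all $t$. Here the bound $D^+\le CD$ ensures that $W\asymp D^2$ remains valid at each new iterate. Moreover, $\sum_tG_t\le2W_0\le\epsilon S$.

Lemma B.2 now gives $h_t\omega_t=2+O(\epsilon)$. Since $\delta=0$, we have $\beta=1$, and (11) telescopes:
$$\sum_{t<T}h_t\omega_tr_t=\Pi_T.$$
Finally, $\|\Pi_T\|\le CD_0/\sqrt\alpha$, so $\|X\hat w_T-y\|\le CD_0/(T\sqrt\alpha)$. ∎

*Proof of Theorem 5.3.* Take $Y:=K^{1/2}$ and $e:=Y^{-1}r$, and define $z$ by (6). Put $n:=Y^{-1}e$. Then
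$$\langle n,r\rangle=\|e\|^2,\qquad \|n\|\le\sqrt\kappa\,\|e\|,\qquad \Delta n=-(\eta'r+b\mu)+Y^{-1}z.$$

*One-step contraction.* Suppose that the hypotheses of Lemma B.1 hold and that $\omega=1+O(\epsilon)$. By (11),
$$\Delta\langle\Pi,n\rangle=h\omega\|e\|^2-(1-\beta)\langle\Pi,n\rangle-\langle\Pi^+,\eta'r+b\mu\rangle+\langle\Pi^+,Y^{-1}z\rangle.$$
We have $\|\Pi^+\|\le C(\|\mu\|+\|r\|)\le CD/\sqrt\alpha$. The last three terms are therefore bounded in modulus by, respectively,
$$C\delta\sqrt\kappa\,\|\mu\|\|e\|\le\tfrac12\|e\|^2+C\frac{\delta\kappa}\alpha G,$$
$$C\Big(S\|\mu\|^2+\frac{\|r\|^2}S\Big)\le\frac{CG}\delta,\qquad\text{and}\qquad C\sqrt{\frac\kappa\alpha}\,D\|z\|.$$
The number $\rho$ is at most $\delta$, at most $\alpha/(\delta\kappa)$, and hence at most their geometric mean $\sqrt{\alpha/\kappa}$. As $h\omega\ge3/2$, it follows that
$$\rho\,\Delta\langle\Pi,n\rangle\ge\rho\|e\|^2-CG-CD\|z\|,\qquad \rho|\langle\Pi,n\rangle|\le CD^2.$$

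For a sufficiently small absolute $c_1>0$, the function $\widetilde W:=W-c_1\rho\langle\Pi,n\rangle$ thus satisfies $\widetilde W\asymp D^2$ and
$$\Delta\widetilde W\le-\tfrac14G-c_1\rho\|e\|^2+CD\|z\|.$$
Also $G\ge c\rho(S\|\mu\|^2+S\xi^2)$, because $\rho\le\delta\le5S$. Hence there is an absolute $c_2>0$ such that
$$\|z\|\le c_2\rho D\quad\Longrightarrow\quad\widetilde W^+\le(1-c_2\rho)\widetilde W-\tfrac18G.\tag{12}$$

*Induction.* Suppose that the hypotheses and conclusion of (12) hold at all times before $t$. Then
$$D_j\le Ce^{-c_2\rho j/2}D_0\quad(j\le t),\qquad \sum_{j<t}G_j\le CD_0^2.$$
If the constant in (4) is small enough, these bounds give $D_t\le\epsilon\sqrt\alpha$ and, by Lemma B.2, $\omega_t=1+O(\epsilon)$.

It remains to bound $z_t$. As long as $\|Dg(w_j)\|\le2$, equation (3) gives $\|w_{j+1}-w_j\|\le CD_j$. Summing, we find successively that $w_0,\dots,w_{t+1}$ lie in the ball of radius $R:=CD_0/\rho$ about $w_0$. On this ball, (4) gives $\|Dg-X\|\le LR\le1$.

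Let $\bar X$ be the average of $Dg$ on the segment from $w_t$ to $w_{t+1}$. Then
$$\Delta r=-\bar X\,Dg(w_t)^T(\eta'r+b\mu),\qquad \|\bar X\,Dg(w_t)^T-K\|\le3LR.$$
Therefore
$$\|z_t\|\le C\sqrt\kappa\,LR\,D_t\le c_2\rho D_t,$$
by the second condition in (4). This closes the induction.

The increments of $w_t$ are summable, and $r_t\to0$, $a_t\to0$ and $|s_t|\to s_*$. The sign of $s_t$ alternates because $(k-1)\psi>0$. This gives the stated limiting orbit. ∎

## C Smooth, strongly convex objectives

*Proof of Theorem 5.6.* In this appendix, put
$$k:=\alpha/2\le\tfrac14,\qquad b:=\sqrt{1-1/Q},\qquad \gamma:=k/Q=\sqrt{k/\kappa}.$$
Note that $Q\ge2$ and $\gamma/Q=1/\kappa$.

For $|s|>1$, the function $\chi$ is locally constant, so $s^+=-s$. The GD Jacobian is $\operatorname{diag}(I-\nabla^2F,-I,-1)$ plus a matrix of norm $k(1+b^2)\le\alpha$. This proves the instability bound.

Write $\tilde a:=\operatorname{sign}(s)a$ and $q:=\nabla F(w)$. The remaining updates are
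$$w^+=w-q-kb(\tilde a-bw),\qquad \tilde a^+=\tilde a-k(\tilde a-bw).$$
For $z:=Q(w-b\tilde a)$, they become
$$z^+=z-Qq,\qquad w^+=w-q+\gamma(z-w).$$
Define $x$ by $w=(1-\gamma)x+\gamma z$. Then $x_0=z_0=w_0$, and
$$x^+=w-\tau q,\qquad \tau:=\frac{1-k}{1-\gamma}\in[\tfrac34,1].$$
This is a linear coupling iteration [19] with constant parameters. We give its analysis for completeness.

Let $f:=F-F(w_*)$. Smoothness gives $f(x^+)\le f(w)-\frac38\|q\|^2$. Define
$$\mathcal E_1:=f(x)+\frac1{2\kappa}\|z-w_*\|^2,\qquad \mathcal K:=\frac{\gamma\|z-x\|^2}{2(Q-1)},\qquad \mathcal E_2:=f(x)+\mathcal K.$$

Since $\gamma(z-w_*)=\gamma(w-w_*)+(1-\gamma)(w-x)$, convexity gives
$$\gamma\langle q,z-w_*\rangle\ge f(w)-(1-\gamma)f(x).$$
Hence
$$\Delta\mathcal E_1=f(x^+)-f(x)-\gamma\langle q,z-w_*\rangle+\tfrac k2\|q\|^2\le-\gamma f(x).$$

Next,
$$z^+-x^+=(1-\gamma)(z-x)-\frac{Q-1}{1-\gamma}\,q,\qquad \gamma(z-x)=w-x.$$
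Using $\gamma(Q-1)/(2(1-\gamma)^2)\le2/9$, we obtain
$$\mathcal K^+\le(1-\gamma)\mathcal K-\langle q,w-x\rangle+\tfrac29\|q\|^2.$$
Convexity gives $\langle q,w-x\rangle\ge f(w)-f(x)$, so $\Delta\mathcal E_2\le-\gamma\mathcal K$.

Thus $\mathcal E:=\mathcal E_1+\mathcal E_2$ decreases by at least $\gamma\mathcal E_2$ at each step. Strong convexity gives
$$\frac1{2\kappa}\|z-w_*\|^2\le\frac1\kappa\|z-x\|^2+\frac1\kappa\|x-w_*\|^2\le2\mathcal E_2.$$
Therefore $\mathcal E\le4\mathcal E_2$, and $\mathcal E^+\le(1-\gamma/4)\mathcal E$.

Finally, $\mathcal E\le\frac32\|w_0-w_*\|^2$ at time zero. Since $w$ is a convex combination of $x$ and $z$, we have $\|w-w_*\|^2\le2\kappa\mathcal E$ at all times. The result follows from $\gamma/4=\sqrt{\alpha/(32\kappa)}$. ∎

## D The number of eigenvalues on the edge

*Proof of Proposition 5.7.* Let $P_t$ project onto the eigenspaces of $H_t$ with eigenvalues above $2-\gamma$. Checking each eigenvalue gives
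$$H_t(2I-H_t)\succeq\gamma H_t-6P_t.$$
In the Frobenius norm,
$$\|V_t\|_F^2-\|V_{t+1}\|_F^2=\operatorname{tr}\big(V_t^TH_t(2I-H_t)V_t\big).$$
Summing over $t$ yields
$$\gamma\sum_{t<T}\operatorname{tr}(V_t^TH_tV_t)\le n+6jR^2T.$$
By $\|V_T\|\le1/2$ and the Cauchy–Schwarz inequality,
$$\frac n2\le\operatorname{tr}\big(V_0^T(V_0-V_T)\big)=\sum_{t<T}\operatorname{tr}(V_0^TH_tV_t)\le\sqrt{\frac{Tn}\kappa\cdot\frac{n+6jR^2T}\gamma}.$$
Since $n\ge jR^2\kappa$, this gives $\gamma/4\le T/\kappa+6(T/\kappa)^2$. As $\gamma\le1$, we must have $T/\kappa\ge\gamma/8$. ∎
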